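# The Exact Worst-Case Overshoot of Deterministic Optimal Steady-State Regulation with Real-Time Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the overshoot incurred when $N$ linear agents are steered to the solution of a resource allocation problem with $k$ equality constraints. With known costs, the overshoot can be made arbitrarily small. If gradients are measured only at the current outputs, the best guarantee of a deterministic controller is a total overshoot and undershoot of exactly $k-1$ times the total displacement, up to an arbitrarily small additive error. The worst case is taken over all $N$, all constraint coefficients and all smooth strongly convex costs, with no fixed bound on their condition number. For given $N\ge2$, the optimal ratio of total output range to displacement is $\Theta(\min\{k,\log N\})$. The lower bounds allow unrestricted communication, and the matching controllers pool the agents' measurements.

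**Keywords**: optimal steady-state regulation, real-time gradient, overshoot, lower bound

## 1 Introduction

Optimal steady-state regulation asks physical agents to settle at the solution of an optimization problem. Tang [1] solved it for linear agents that share one resource and are subject to disturbances, using the embedded design of [2]. Two information patterns appear there. In Theorem 1 of [1], each agent knows its cost function. In Theorem 3, minimum-phase agents only measure the gradient at their current outputs. Both theorems give exponential convergence, so their conclusions do not reveal what is lost with the weaker information.

In this paper, we measure that loss by the transient. An agent with real-time gradients has to visit a point to learn its marginal cost there, and that point may lie beyond its final value. We ask how much overshoot is forced on every design.

Allocation with unknown costs has been treated by learning in [3], and convergence rates are optimized in [4, 5]. Two results on transients are closer to our question. Gupta, Balakrishnan and Ramdas [6] bound the path length of gradient descent and flow, with lower bounds for those particular methods. Bubeck et al. [7] show that chasing nested convex bodies in $\ell_1^N$ has competitive ratio between $\Omega(\sqrt N)$ and $O(\sqrt N\log N)$. Their requests need not come from a separable cost. To our knowledge, no sharp bound over all deterministic controllers was available for the present problem.

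The contributions are as follows. All ratios compare the total output range with the total displacement, and allow an arbitrarily small additive error.

- We construct costs on which no deterministic controller has a ratio appreciably below $k$, the number of resources. The constraints are an arbitrarily small perturbation of $k$ independent copies of the constraint in [1]. The construction uses many agents and ill-conditioned costs.
- We give centralized controllers with ratio $\min\{k,\,18+6\ln(4N)\}$. This is optimal up to a constant factor for all $k$ and $N$. They reject disturbances and need no minimum-phase condition.

Thus the scalar problem of [1] can be solved with arbitrarily small overshoot, and this fails as soon as a second resource is present. For the constraint of [1] with outputs in $\mathbb R^k$, $k\ge2$, we also obtain a worst-case path-length ratio of at least $2k-1$.

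Several ideas are borrowed. Witness sets come from computation under explorable uncertainty [8], and the multiplicative update comes from online covering [9]. The adversary is a resisting oracle in the sense of [10], and its use of a hidden address was suggested by the pointer functions of [11].

Section 2 formulates the problem and Section 3 converts it to a search. The bounds are proved in Section 4 and extended in Section 5. Sections 6 and 7 contain examples and conclusions.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. We write $\mathbf e_\beta$ for a unit vector, $\mathbf 1$ for the all-one vector, and $s_+=\max\{s,0\}$. The bracket $[\alpha=\beta]$ equals $1$ if $\alpha=\beta$ and $0$ otherwise.

## 2 Problem formulation

Consider the agents of [1], with scalar inputs and outputs:

$$\dot x_i=A_ix_i+B_iu_i+E_i\omega_i,\qquad y_i=C_ix_i,\qquad \dot\omega_i=S_i\omega_i,\qquad i=1,\dots,N. \tag{1}$$

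Their target $y^*$ is the solution of

$$\text{minimize } f(y)=\sum_i f_i(y_i)\quad\text{subject to}\quad\sum_i a_iy_i=d. \tag{2}$$

The vectors $a_i,d\in\mathbb R^k$ are known and the constraint is feasible. The case $k=1$, $a_i=1$ is that of [1], whose assumptions on costs and dynamics we retain.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $f_i''$ lies between two positive constants.

We call such an $f$ a *profile*. The constants may depend on the profile. Its optimum is unique and is characterized by the existence of $\lambda\in\mathbb R^k$ with

$$f_i'(y_i^*)=a_i^{\mathrm T}\lambda\ \text{ for all } i,\qquad \sum_i a_iy_i^*=d. \tag{3}$$

**Assumption 2.** Each $(C_i,A_i,B_i)$ is minimal, each $(E_i,S_i)$ is observable, and the following regulator equations are solvable:

$$X_{i1}S_i=A_iX_{i1}+B_iU_{i1}+E_i,\quad C_iX_{i1}=0,\quad A_iX_{i2}+B_iU_{i2}=0,\quad C_iX_{i2}=1.$$

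Shifting $x_i$ and $u_i$ along $X_{i2}$ and $U_{i2}$, we take $y(0)=0$. The network starts *from rest* if $x(0)=0$ and $\omega(0)=0$.

A *real-time controller* is any deterministic causal rule that generates the inputs from the histories of all states $x_j$ and all measurements $f_j'(y_j)$, with a well-defined closed-loop trajectory. It may be centralized, nonlinear, time-varying or infinite-dimensional. Write $y^f$ for its output under the profile $f$, from a fixed initial state. Our lower bounds use only the continuity of $y^f$ and the following property.

**(C)** Let $\tau\le\infty$. If $g_i'(y_i^f(s))=f_i'(y_i^f(s))$ for all $i$ and all times $s\le\tau$, then $y^g=y^f$ up to time $\tau$.

For a trajectory converging to $y^*$, define the total range and the total displacement by

$$W=\sum_i\Big(\sup_t y_i(t)-\inf_t y_i(t)\Big),\qquad D=\|y^*\|_1.$$

Then $W-D\ge0$ is the sum of all overshoots and undershoots.

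Let $R(k,N)$ be the infimum of the numbers $R$ with the following property. For all agents satisfying Assumption 2, all $a_i,d$ and all $\varepsilon>0$, some real-time controller achieves, from rest and for every profile,

$$y(t)\to y^*,\qquad W\le RD+\varepsilon.$$

Clearly $R(k,N)\ge1$. Our problem is to determine this quantity.

## 3 Embedded Search and Problem Conversion

We separate the dynamics from the choice of which points to visit. Each agent has two *rays* $r=(i,\pm)$. A vector $\ell\ge0$ of $2N$ ray lengths defines the box $Q=\prod_i[-\ell_{i,-},\ell_{i,+}]$. Put $p_{i,\pm}=(\pm y_i^*)_+$, so that $\sum_rp_r=D$. Call $r$ *short* if $\ell_r<p_r$.

By (3), the gradients on $Q$ determine whether $y^*\in Q$, and determine $y^*$ in that case. A *search* produces increasing boxes, each chosen from the gradients on the previous one, and stops after finitely many steps with $y^*\in Q$.

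**Lemma 1.** Suppose Assumptions 1 and 2 hold. For every search and every $\delta>0$, there is a real-time controller such that $y\to y^*$, exponentially after a finite time, and

$$W\le\|\ell\|_1+4N\delta+W_0.$$

Here $\ell$ describes the last box. The constant $W_0$ depends only on the agents and their initial conditions, and is zero from rest.

**Proof.** We use the tracker of [1]. Fix $K_i$ and $L_i$ such that $A_i+B_iK_i$ and $S_i-L_iE_i$ are Hurwitz. For a reference $z_i$ with $z_i(0)=0$, set

$$u_i=K_ix_i+(U_{i1}-K_iX_{i1})\eta_i+(U_{i2}-K_iX_{i2})z_i,\qquad \eta_i=\bar\eta_i+L_ix_i,$$

$$\dot{\bar\eta}_i=(S_i-L_iE_i)\eta_i-L_i(A_ix_i+B_iu_i),\qquad\bar\eta_i(0)=0.$$

The errors $\hat\eta_i=\eta_i-\omega_i$ and $\bar x_i=x_i-X_{i1}\omega_i-X_{i2}z_i$ satisfy $y_i-z_i=C_i\bar x_i$ and

$$\dot{\hat\eta}_i=(S_i-L_iE_i)\hat\eta_i,\qquad \dot{\bar x}_i=(A_i+B_iK_i)\bar x_i+B_i(U_{i1}-K_iX_{i1})\hat\eta_i-X_{i2}\dot z_i.$$

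This system is exponentially stable. For a sufficiently small bound on $|\dot z_i|$, we therefore have $|y_i-z_i|\le\delta+e_i$, where $e_i$ is the peak magnitude of the free response.

To survey a box, move $z_i$ at this speed to $\ell_{i,+}+\delta$ and wait until $y_i\ge\ell_{i,+}$. Do the same on the negative ray. Both waits are finite, and by continuity $f_i'$ has then been measured on the whole interval. When the search stops, move $z$ to $y^*$ at the same speed and hold it there. The bound follows with $W_0=2\sum_ie_i$. ∎

**Remark 1.** If the costs are known, only the last move is needed. It gives $W\le D+2N\delta$ from rest, for every $k$. Hence any excess of $R(k,N)$ over $1$ is due to the information pattern.

Call a profile *consistent* if its gradients agree with those of $f$ on $Q$. A set of rays is a *witness* if it contains a short ray for every consistent profile. This property depends only on the recorded data.

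**Lemma 2.** Under Assumption 1, if $y^*\notin Q$, there is a witness with at most $k$ rays.

**Proof.** For $r=(i,\pm)$, put $a_r=\pm a_i$ and $h_r=\pm f_i'(\pm\ell_r)$. Define the differentiable convex function

$$\psi(\lambda)=\max_{y\in Q}\sum_i\big(a_i^{\mathrm T}\lambda\,y_i-f_i(y_i)\big)-d^{\mathrm T}\lambda.$$

Take any consistent profile, with its vector $p$ and a multiplier $\lambda$. Its optimum lies outside $Q$, since otherwise it would solve (3) for $f$. Because derivatives increase strictly, $r$ is short exactly when $a_r^{\mathrm T}\lambda>h_r$. The maximizer defining $\psi(\lambda)$ is the projection of this profile's optimum onto $Q$. Hence

$$-\nabla\psi(\lambda)=\sum_{r\text{ short}}(p_r-\ell_r)a_r. \tag{4}$$

Suppose the lemma is false. For each set $J$ of at most $k$ rays, choose a consistent profile with no short ray in $J$, and a multiplier $\lambda_J$ for it. Among these finitely many multipliers, let $\lambda^\circ$ maximize $\psi$, with ties broken by the largest first coordinate. Let $\Sigma\neq\emptyset$ be its set of short rays, and let $\mathcal K$ be the cone generated by $\{a_r:r\in\Sigma\}$.

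If $J\subseteq\Sigma$ and $1\le|J|\le k$, then $a_r^{\mathrm T}\lambda_J\le h_r<a_r^{\mathrm T}\lambda^\circ$ for $r\in J$. So every strictly positive combination $v$ of $\{a_r:r\in J\}$ satisfies

$$v^{\mathrm T}(\lambda_J-\lambda^\circ)<0. \tag{5}$$

By Carathéodory's theorem for cones, every nonzero $v\in\mathcal K$ has such a representation.

If $\nabla\psi(\lambda^\circ)\ne0$, take $v=-\nabla\psi(\lambda^\circ)$, which lies in $\mathcal K$ by (4). Convexity and (5) give $\psi(\lambda_J)>\psi(\lambda^\circ)$, a contradiction.

Thus $\lambda^\circ$ minimizes $\psi$, and all the values $\psi(\lambda_J)$ tie. By (4), zero is a strictly positive combination of all the generators of $\mathcal K$, so $\mathcal K$ is a subspace. If $\mathcal K=\mathbb R^k$, then (5) with $v=-\mathbf e_1$ contradicts the tie-breaking rule. Otherwise, Carathéodory's theorem for convex hulls expresses zero as a strictly positive combination of at most $\dim\mathcal K+1\le k$ generators. Then (5) reads $0<0$. ∎

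## 4 Attainable and Unavoidable Overshoot

We begin with the attainable performance.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For every $\varepsilon>0$, there is a centralized real-time controller such that, for every profile and initial condition, $y\to y^*$ exponentially after a finite time and

$$W\le\min\{k,\ 18+6\ln(4N)\}\,D+\varepsilon+W_0.$$

**Proof.** We give one search for each bound. Lemma 1 with small $\delta$ then proves the theorem.

*First search.* Start from $\ell=0$. While $y^*\notin Q$, lengthen by $\delta$ every ray of a witness from Lemma 2. Each step lengthens a short ray. Ray $r$ can be lengthened while short at most $\lceil p_r/\delta\rceil$ times, and at most $N$ rays have $p_r>0$. There are thus at most $D/\delta+N$ steps, and $\|\ell\|_1\le kD+kN\delta$.

*Second search.* If $y^*\notin Q$, the recorded data provide a vector $v$ with

$$v^{\mathrm T}y^*>\max_{y\in Q}v^{\mathrm T}y.$$

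Indeed, if $Q$ contains no feasible point, separate $d$ strictly from $\{\sum_ia_iy_i:y\in Q\}$. Otherwise, let $\hat y$ solve (2) on $Q$, with multiplier $\hat\lambda$, and take $v_i=a_i^{\mathrm T}\hat\lambda-f_i'(\hat y_i)$. This vector is an outward normal of $Q$ at $\hat y$, and $v^{\mathrm T}(y^*-\hat y)\ge f(\hat y)-f(y^*)>0$.

Normalize so that $\max_i|v_i|=1$, and put $w_{i,\pm}=(\pm v_i)_+$. Then $w^{\mathrm T}p>w^{\mathrm T}\ell$. Start from $\ell_r=\delta$ and update

$$\ell_r\leftarrow(1+w_r)\ell_r+\frac{w^{\mathrm T}\ell}{2N}.$$

The sum $L=\|\ell\|_1$ increases by $2w^{\mathrm T}\ell\in[2\delta,2L]$, and the inequalities $\ell_r\ge L/(4N)$ are preserved. The potential $\sum_rp_r\ln\ell_r$ increases by at least $(\ln2)\,w^{\mathrm T}p$, which exceeds one third of the increase of $L$.

If $L$ ever reaches $6D$, let $L_0$ be its first value that does. Then $L_0\le18D+2N\delta$, and at every later step

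$$\frac{L-L_0}{3}\le D\ln\frac{4NL}{L_0}\le D\ln(4N)+\frac{L-L_0}{6}.$$

So $L\le(18+6\ln(4N))D+2N\delta$ throughout. Since each step adds at least $2\delta$, the search stops. ∎

Next we construct the hard problems. Fix integers $k\ge1$, $M\ge2$ and $T\ge1$. There is one agent $i=(\beta,m,\phi)$ for each *area* $\beta\in\{1,\dots,k\}$, each string of *digits* $m\in\{1,\dots,M\}^T$ and each string of *flags* $\phi\in\{0,1\}^T$. Thus $N=k(2M)^T$.

For a small $\sigma>0$, let $s_t=\sigma^{3^t}$. Let $\pi(s)$ be the nonnegative root of $\pi+\frac k2\pi^2=s$. Define

$$\pi_i=\pi\Big(\sum_ts_tm_t\Big),\quad q_i=\sum_ts_tm_t\phi_t,\quad a_i=\mathbf e_\beta+\pi_i\mathbf 1,\quad b_i=q_i+\frac{\pi_i^2}{2},\quad d=\mathbf 1. \tag{6}$$

Agent $i$ supplies its own area at unit cost $b_i$, and also delivers a tiny multiple $\pi_i$ of its output to every area.

A *word* is a sequence $(\alpha_t,n_t)_{t=1}^T$ of areas and digits. Given a word, let $P_t$ be the set of agents $(\beta,m,\phi)$ with

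$$m_j=n_j\quad\text{and}\quad\phi_j=[\alpha_j=\beta]\qquad\text{for all }j\le t.$$

Then $P_0$ contains all agents, and $P_T$ contains one agent per area. Let $F_t$ consist of the agents of area $\alpha_t$ in $P_{t-1}\setminus P_t$, and put $F=\bigcup_tF_t$.

**Lemma 3.** For all sufficiently small $\sigma$, every word has a price $\lambda\in\mathbb R^k$ whose *margins* $a_i^{\mathrm T}\lambda-b_i$ vanish exactly on $P_T$ and are negative outside $F\cup P_T$.

**Proof.** Set

$$\bar\pi=\pi\Big(\sum_ts_tn_t\Big),\qquad \bar q_\beta=\sum_ts_tn_t[\alpha_t=\beta],\qquad\lambda_\beta=\bar q_\beta-\frac{\bar\pi^2}{2}.$$

Then $\mathbf 1^{\mathrm T}\lambda=\bar\pi$, and therefore

$$a_i^{\mathrm T}\lambda-b_i=\bar q_\beta-q_i-\tfrac12(\bar\pi-\pi_i)^2.$$

This vanishes on $P_T$. Let $i\in P_{t-1}\setminus P_t$. The terms with index below $t$ cancel, $s_{t+1}=s_t^3$, and $\pi'(0)=1$. Hence, as $\sigma\to0$,

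$$\bar q_\beta-q_i=s_t\big(n_t[\alpha_t=\beta]-m_t\phi_t\big)+O(s_t^3),\qquad \bar\pi-\pi_i=s_t(n_t-m_t)+o(s_t).$$

There are three cases.

- If $\beta=\alpha_t$, then $(m_t,\phi_t)\ne(n_t,1)$. So $n_t-m_t\phi_t\ne0$, and the margin is nonzero.
- If $\beta\ne\alpha_t$ and $\phi_t=1$, the margin is at most $-s_t+O(s_t^3)<0$.
- If $\beta\ne\alpha_t$ and $\phi_t=0$, then $m_t\ne n_t$. The margin is at most $-s_t^2/2+o(s_t^2)<0$.

There are finitely many words and agents, so one threshold for $\sigma$ serves them all. ∎

The only information hidden from the controller will be a capacity $c_i\in[0,\infty]$ for each agent. Let $\chi(s)=s_+^3/(1+s_+)$, a convex $C^2$ function with $0\le\chi''\le2$. Define

$$f_i^c(y_i)=b_iy_i+\frac\mu2y_i^2+\frac{\chi(-y_i)+\chi(y_i-c_i)}{\mu}, \tag{7}$$

where $\chi(y_i-\infty)=0$. These costs satisfy Assumption 1 with constants $\mu$ and $\mu+4/\mu$. The following standard penalty argument relates them to the linear program

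$$\text{minimize } b^{\mathrm T}y\quad\text{subject to}\quad\sum_ia_iy_i=\mathbf 1,\quad 0\le y\le c. \tag{8}$$

**Lemma 4.** Let $\mathcal A$ be an affine set and $\Pi\ge0$ a continuous convex function. Suppose $\bar y$ is the unique minimizer of $b^{\mathrm T}y$ on $\mathcal A\cap\{\Pi=0\}$. Then the minimizer of $b^{\mathrm T}y+\frac\mu2\|y\|^2+\Pi(y)/\mu$ on $\mathcal A$ tends to $\bar y$ as $\mu\downarrow0$.

**Proof.** Otherwise, convexity gives $\mu_j\to0$ and points of $\mathcal A$, at a fixed positive distance from $\bar y$, whose penalized values do not exceed that of $\bar y$. A limit point $v\ne\bar y$ satisfies $\Pi(v)=0$ and $b^{\mathrm T}v\le b^{\mathrm T}\bar y$. This contradicts uniqueness. ∎

We can now prove the lower bound.

**Theorem 2.** Let $M\ge2$ and $1\le T\le k(M-1)^2$, and take the data (6) with $\sigma$ sufficiently small. There is a finite family of profiles with the following property. Every real-time controller that achieves $y\to y^*$ from rest on this family has, for some member,

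$$D\le k\qquad\text{and}\qquad W\ge \frac{kT(M-1)}{M^3}.$$

The family depends neither on the controller nor on the agents' dynamics.

**Proof.** Put $\gamma=M^{-k}/8$ and $\Delta=k/M^2$. Take $\sigma$ so that Lemma 3 holds and $k\max_i\pi_i\le\gamma$. The family consists of the profiles (7) in which each $c_i$ is infinite or is a multiple of $\gamma/N$ in $[0,k+1]$.

Every feasible point of (8) satisfies $\sum_i(1+k\pi_i)y_i=k$, so its $\ell_1$ norm is below $k$. By Lemma 4 and finiteness, we can fix $\mu$ such that

$$\|y^*-\bar y\|_1\le\gamma\quad\text{and}\quad D\le k \tag{9}$$

for every member whose program (8) has a unique solution $\bar y$.

*Step 1: choice of the profile.* We choose a word and capacities in $T$ rounds. Initially all capacities are infinite, $\tau_0=0$, and each area has a *reserve* $\rho_\beta=1$.

In round $t$, run the controller on the current profile and put $\xi_i(\tau)=\sup_{s\le\tau}y_i(s)\ge0$. Let $\tau_t$ be the first time $\tau\ge\tau_{t-1}$ at which $\sum_{i\in P_{t-1}}\xi_i(\tau)=\Delta$. If there is none, put $\tau_t=\infty$.

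At $\tau_{t-1}$ this sum is at most $\Delta/M$, trivially for $t=1$ and by the first choice below for $t>1$. By continuity, its value at $\tau_t$ is at most $\Delta$, with equality if $\tau_t<\infty$. Let $\Xi_\beta$ be the contribution of area $\beta$ to this value. Make three choices.

1. Choose $n_t$ so that the agents of $P_{t-1}$ with $m_t=n_t$ contribute at most $\Delta/M$.
2. Choose $\alpha_t$ to minimize $\Xi_\beta/\rho_\beta$, and subtract $\Xi_{\alpha_t}$ from $\rho_{\alpha_t}$.
3. For $i\in F_t$, set $c_i$ to $\xi_i(\tau_t)$ rounded up to a multiple of $\gamma/N$.

The sets $F_t$ are disjoint, so each capacity is set at most once. Setting $c_i$ changes the gradient only above $c_i$. By (C), round $t$ leaves the trajectory unchanged up to $\tau_t$. All the values $\xi_i(\tau_t)$ are therefore valid for the final profile.

*Step 2: the reserves stay positive.* Let $G=(\prod_\beta\rho_\beta)^{1/k}$. Suppose that before a round all reserves are positive and $G\ge1/M$. By the arithmetic–geometric mean inequality,

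$$\frac{\Xi_{\alpha_t}}{\rho_{\alpha_t}}\le\frac{\Delta}{\sum_\beta\rho_\beta}\le\frac1{M^2G}=:\zeta\le\frac1M.$$

So the reserves remain positive, and their new geometric mean is at least

$$G(1-\zeta)^{1/k}\ge G-\frac{G\zeta}{k(1-\zeta)}\ge G-\frac1{kM(M-1)}.$$

Initially $G=1$, and $T\le k(M-1)^2$. By induction, $G\ge1/M$ after every round. As no reserve exceeds $1$, the final reserves satisfy

$$\rho_\beta\ge M^{-k},\qquad\sum_\beta\rho_\beta\ge k/M. \tag{10}$$

*Step 3: the final optimum.* Take the price $\lambda$ of the chosen word. On the feasible set of (8),

$$b^{\mathrm T}y=\mathbf 1^{\mathrm T}\lambda-\sum_i(a_i^{\mathrm T}\lambda-b_i)y_i. \tag{11}$$

Put $\bar y_i=c_i$ where the margin is positive and $\bar y_i=0$ where it is negative. Positive margins occur only in $F$. The total $Y_\beta$ assigned so far in area $\beta$ therefore satisfies $Y_\beta\le1-\rho_\beta+\gamma<1$.

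The equality constraints force the agent of $P_T$ in area $\beta$ to take the value $1-Y_\beta-\theta$, where $\theta=\sum_i\pi_i\bar y_i$. Substitution gives

$$(1+k\bar\pi)\theta=\sum_{i\in F}\pi_i\bar y_i+\bar\pi\sum_\beta(1-Y_\beta).$$

Thus $\theta$ is uniquely determined and $0\le\theta\le k\max_i\pi_i\le\gamma$. The agent's value is at least $\rho_\beta-2\gamma>0$. Hence $\bar y$ is feasible, and by (11) it is the unique solution of (8). From (9) and (10), we get $D\le k$ and

$$\sum_{i\in P_T}y_i^*\ge\frac kM-3k\gamma\ge\frac{5k}{8M}>\Delta.$$

*Step 4: the range.* If some $\tau_t$ were infinite, then $\sum_{i\in P_T}y_i(s)\le\Delta$ at all times, because $P_T\subseteq P_{t-1}$. This contradicts $y\to y^*$. So every $\tau_t$ is finite, and the choice of $n_t$ gives

$$\sum_{i\in P_{t-1}\setminus P_t}\xi_i(\tau_t)\ge\Delta\Big(1-\frac1M\Big).$$

These $T$ sets of agents are disjoint. Since $y(0)=0$,

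$$W\ge\sum_i\xi_i(\infty)\ge\frac{kT(M-1)}{M^3}. \tag{12}$$

This proves the theorem. ∎

Combining the two theorems gives the main result.

**Theorem 3.** Under Assumptions 1 and 2, for every $k\ge1$,

$$\sup_N R(k,N)=\lim_{N\to\infty}R(k,N)=k.$$

Moreover, for all $k,N\ge1$,

$$\max\Big\{1,\ \tfrac18\min\{k,\lfloor\log_8N\rfloor\}\Big\}\le R(k,N)\le\min\{k,\ 18+6\ln(4N)\}.$$

**Proof.** The upper bounds follow from Theorem 1. Theorem 2 is unaffected by adding constraints $0=0$, or agents with $a_i=0$ and cost $y_i^2$.

Taking $T=k(M-1)^2$ gives $R(k,N)\ge k(1-1/M)^3$ for all large $N$. Now let $M\to\infty$.

For the remaining bound, let $j=\min\{k,\lfloor\log_8N\rfloor\}$ and suppose $j\ge1$. Apply Theorem 2 with $j$ resources, $M=2$ and $T=j$. This uses $j4^j\le8^j\le N$ agents and gives $R(k,N)\ge j/8$. ∎

**Remark 2.** As $\sigma\to0$, the vectors $a_i$ in (6) tend to unit vectors. With exact unit vectors, the problem splits into $k$ problems of the type in [1], and ratio $1$ is attainable. Arbitrarily weak coupling thus raises the worst-case ratio from $1$ to nearly $k$.

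**Remark 3.** The lower bound covers every multi-resource version of the real-time controller in [1], whatever the graph and gains. The controllers of Theorem 1 serve to show that this bound is exact. Unlike the design in [1], they share and store gradient records, and no bound on their computation or settling time is claimed.

## 5 Extension to Path Length and Vector Outputs

Let $\Lambda$ be the sum of the lengths of the agents' output paths. This measure also applies to vector outputs, such as the planar robot positions in Example 1 of [1].

**Theorem 4.**

(a) For disturbance-free single integrators under Assumption 1 and $N\ge2$, the optimal ratio remains $\Theta(\min\{k,\log N\})$ when $W$ is replaced by $\Lambda$.

(b) Let the outputs lie in $\mathbb R^k$, $k\ge2$, with $y(0)=0$ and the constraint $\sum_iy_i=\mathbf 1$. For every $R<2k-1$, there are an $N$ and a finite family of strongly convex $C^2$ profiles with bounded Hessians such that the following holds. Every real-time controller that converges to the optimum on this family has $\Lambda>R\sum_i\|y_i^*\|$ for some member.

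**Proof.** (a) The lower bound follows from $\Lambda\ge W$. For the upper bound, run the better search of Theorem 1. Whenever $\ell_r$ exceeds the depth already visited on ray $r$, travel from $0$ to depth $2\ell_r$ and back. Successive depths at least double, so these trips have total length at most $8\|\ell\|_1$. The final move adds $D$.

(b) Take $T=k(M-1)^2$ and the data (6). For $v\in\mathbb R^k$, write $\langle v\rangle_i=a_i^{\mathrm T}v/\|a_i\|^2$. Replace (7) by

$$b_i\langle v\rangle_i+\frac\mu2\|v\|^2+\frac{\chi(-\langle v\rangle_i)+\chi(\langle v\rangle_i-c_i)+\|v-\langle v\rangle_ia_i\|^2}{\mu}.$$

Whenever (8) has a unique solution $\bar y$, Lemma 4 gives $y_i^*\to\bar y_ia_i$ as $\mu\to0$. Also $\sum_i\bar y_i\|a_i\|<\sum_i\bar y_i\|a_i\|_1=k$. For small $\mu$, we may therefore replace (9) by

$$\sum_i|\langle y_i^*\rangle_i-\bar y_i|\le\gamma,\qquad\sum_i\|y_i^*\|\le k.$$

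Setting $c_i$ changes the gradient only where $\langle v\rangle_i>c_i$. So Steps 1–4 apply to the scalar signals $\langle y_i\rangle_i$ and give the bound on $\sum_i\xi_i(\infty)$ in (12).

Since $\|a_i\|\ge1$, the path of agent $i$ is at least as long as that of $\langle y_i\rangle_i$. The latter has length at least $2\xi_i(\infty)-\|y_i^*\|$. Hence $\Lambda\ge k\,\big(2k(1-1/M)^3-1\big)$, and a large $M$ proves the claim. ∎

## 6 Examples

*Example 1.* Consider the constraint $\sum_iy_i=d$ of [1], and let $y\ne y^*$. If $\sum_iy_i\le d$, some agent is below its optimum. The smallest measured gradient is then below $\lambda$, so the agent that measures it must move up. Symmetrically, if $\sum_iy_i\ge d$, the agent with the largest gradient must move down. This elementary observation explains why $R(1,N)=1$: a safe direction is always visible.

*Example 2.* With two resources, six agents already force overshoot. Let $d=(1,1)$, let $\vartheta>0$ be small, and use the costs (7) with the following data.

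| Agent | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a_i$ | $(1,0)$ | $(1,\vartheta)$ | $(1,0)$ | $(0,1)$ | $(\vartheta,1)$ | $(0,1)$ |
| $b_i$ | $0$ | $1$ | $2/\vartheta$ | $0$ | $1$ | $2/\vartheta$ |

With infinite capacities, the unique solution of (8) has $\bar y_1=\bar y_4=1$ and all other entries zero. Run a convergent controller until the peaks of one of the pairs $\{1,2\}$, $\{4,5\}$ first sum to $1-2\vartheta$. By symmetry, assume it is $\{4,5\}$.

If agent 5 has reached $1/2-\vartheta$, keep the profile. Its target in (8) is zero.

Otherwise agent 4 has reached $1/2-\vartheta$. Cap agents 1 and 2 at their peaks, rounded up to multiples of $\vartheta/4$, so that $c_1+c_2\le1-3\vartheta/2$. The price $(2/\vartheta,-1)$ certifies the unique solution

$$\bar y=\big(c_1,\ c_2,\ 1-c_1-c_2-\vartheta(1-\vartheta c_2),\ 0,\ 1-\vartheta c_2,\ 0\big),$$

in which the target of agent 4 is zero.

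In both cases, Lemma 4 gives $W-D\ge1/2-\vartheta-o(1)$ and $D\le2+o(1)$ as $\mu\to0$. Hence $R(2,6)\ge5/4$, so no deterministic controller can guarantee an overshoot below 25%.

## 7 Conclusions

For deterministic regulation with real-time gradients, the optimal worst-case ratio of output range to displacement equals the number $k$ of resources when the number of agents is unrestricted. For $N\ge2$ agents it has order $\min\{k,\log N\}$, whereas known costs always allow ratio $1$. The optimal ratio remains open for a fixed condition number, for randomized controllers, and for controllers that must keep the costs private.
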